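\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\hmu}{\widehat{\mu}}

\title{A single supermartingale for the sample complexity\\ of bandit multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit multiple testing, an experimenter samples $k$ arms adaptively to find those whose means exceed a baseline. Xu, Wang and Ramdas combined upper confidence bound sampling with e-processes and the e-BH procedure. They proved that this controls the false discovery rate at every stopping time and attains the sample complexity of Jamieson and Jain for sub-Gaussian rewards. We give a simpler proof of their theorem. A fictitious gambler, who knows the means, bets in each round that the next reward will mislead the algorithm. On every sample path where the algorithm is slow, the gambler's wealth is exponentially large, so the time bound follows from Markov's inequality at one fixed time. The argument needs no tail bounds on the pull counts of individual arms, no inversion of a confidence boundary, and no concentration inequality for sums across arms.
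\end{abstract}

\tableofcontents

\section{Introduction to the sample complexity of bandit multiple testing}

Suppose that a laboratory screens many compounds and pays for every measurement. It would like to spend its budget on the promising ones, and to set a compound aside once its effect is established. The list of discoveries should contain few mistakes whenever the study ends, and it should soon contain most of the active compounds.

E-processes give a short proof of the first property: the evidence against a true null is a supermartingale, so it is unlikely to be large. We show that the second property can be proved in the same way.

\paragraph{Past work.}
Jamieson and Jain \cite{JJ}, abbreviated JJ, proposed an upper confidence bound (UCB) algorithm for this problem, based on p-values and related to lil'UCB \cite{lil}. Xu, Wang and Ramdas \cite{XWR}, abbreviated XWR, kept the sampling rule and made discoveries by applying the e-BH procedure \cite{WR} to a mixture e-process from \cite{HRMS}. Their Theorem~1 is the subject of this paper. More recently, Lin, Ma, Ren and Wei \cite{Lin} bounded the time that a posterior sampling rule with e-BH takes to find all non-nulls, and Sandoval, Waudby-Smith and Jordan \cite{SWJ} studied adaptive sampling for a global null. Those results concern different algorithms and goals.

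The only earlier proof we know of is that of XWR, which follows JJ. It assigns each arm a random confidence level describing its worst fluctuation over all time, and assigns each non-null arm a second such variable to control its e-process. The two families are shown to be superuniform, by an iterated logarithm bound at every level and by Ville's inequality. Inverting the confidence boundary and the growth bound of the e-process then gives a random bound on each pull count. Finally, these bounds are added using a concentration lemma of JJ for independent variables.

\paragraph{Our contribution.}
We replace those steps by a deterministic lower bound on one wealth process shared by all arms (Proposition~\ref{prop:wealth}). Its only input is a short observation about e-BH (Proposition~\ref{prop:rank}). The complete proof of the theorem is in Appendix~\ref{app:proofs}.

The algorithm and its rate are not new, and we retain several earlier ideas. The set of optimistic arms, and its use in controlling the pulls of null arms, are due to JJ. From XWR we take the choice of one mixture component at the scale of the gap, and the accounting that charges $\log(k/r)$ to the arm of rank $r$. The false discovery argument is that of \cite{WR}. Staking a fraction of current wealth is a standard device \cite{Kelly,WSR}. What we add is a choice of bets and fractions under which the log-wealth measures the total running time.

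\paragraph{Formal problem setup.}
Arm $i\in[k]$ has a sequence of i.i.d.\ rewards with mean $\mu_i$, and the $k$ sequences are independent. Each reward $X$ of arm $i$ is $1$-sub-Gaussian, that is, $\E e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. In round $t$ the algorithm picks an arm $I_t$ and sees its next reward $X_t$. Let $\cF_t$ be generated by the first $t$ rounds and any private randomness, so that $I_t$ is $\cF_{t-1}$-measurable. We write $T_i(t)$ for the number of pulls of arm $i$ by time $t$, and $\hmu_i(n)$ for the average of its first $n$ rewards.

Given a known baseline $\mu_0$, the nulls are $\cH_0=\{i:\mu_i\le\mu_0\}$ and the non-nulls are $\cH_1=[k]\setminus\cH_0$. The false discovery rate and true positive rate of a random set $\cS$ are
\[
\FDR(\cS)=\E\left[\frac{|\cS\cap\cH_0|}{|\cS|\vee1}\right],\qquad
\TPR(\cS)=\E\left[\frac{|\cS\cap\cH_1|}{|\cH_1|}\right].
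\]
All statements about power assume $\cH_1\ne\emptyset$. With $\mu_*=\min_{i\in\cH_1}\mu_i$, the gaps are
\[
\Delta_i=\begin{cases}(\mu_i-\mu_0)\wedge e^{-1},& i\in\cH_1,\\ (\mu_*-\mu_i)\wedge e^{-1},& i\in\cH_0,\end{cases}
\qquad \Delta=\min_{i\in[k]}\Delta_i=(\mu_*-\mu_0)\wedge e^{-1}.
\]
The cap makes explicit a convention that the bound of XWR requires, since $\log\log\Delta_i^{-2}$ is negative or undefined for large gaps.\footnote{Apart from the cap, our null gap $\Delta+(\mu_0-\mu_i)$ is the one defined by JJ. The formula printed in XWR is $\Delta+(\mu_i-\mu_0)$. This is no larger in absolute value, so reading it literally can only weaken the bound.} The notation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

\section{Technical preliminaries}

\subsection{E-processes and the e-BH procedure}

\begin{fact}[Optional stopping and Ville's inequality; see \cite{Durrett}]\label{fact:stop}
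Let $(M_t)$ be a nonnegative supermartingale with $M_0\le1$, and let $M_\infty$ be its almost sure limit. Then $\E M_\tau\le1$ for every stopping time $\tau\le\infty$, and $\PP(\exists t: M_t\ge x)\le1/x$ for every $x>0$.
\end{fact}

The evidence against null $i$ is the discrete mixture $E_{i,t}=e_i(T_i(t))$, where
\begin{equation}\label{eq:mix}
e_i(n)=\sum_{\ell=0}^\infty w_\ell\exp\Big(n\lambda_\ell(\hmu_i(n)-\mu_0)-\frac{n\lambda_\ell^2}{2}\Big),
\qquad \lambda_\ell=e^{-\ell-5/2},\qquad w_\ell=\frac{2(e-1)}{e(\ell+2)^2}.
\end{equation}
It starts from $e_i(0)=\sum_\ell w_\ell=2(1-1/e)(\pi^2/6-1)<1$. We set $E_{i,\infty}=\limsup_t E_{i,t}$.

Fix $\delta\in(0,1)$. A set $A\subseteq[k]$ is \emph{self-consistent} at time $t$ if $E_{i,t}\ge k/(\delta|A|)$ for all $i\in A$. A union of such sets is again self-consistent. The e-BH rejection set $\cS_t$ is the largest one, and so \emph{it contains every self-consistent set}.

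\subsection{UCB sampling and optimistic arms}

The algorithm pulls
\begin{equation}\label{eq:ucb}
I_t\in\operatorname*{argmax}_{i\notin\cS_{t-1}}\ \big\{\hmu_i(T_i(t-1))+\varphi(T_i(t-1))\big\},
\end{equation}
where an arm that has not been pulled has index $+\infty$. If all arms are rejected, sampling ends and all processes stay constant. Since $e_i(0)<1$, an arm cannot be rejected before it is pulled, so the first $k$ rounds pull each arm once. A rejected arm is not pulled, so $\cS_{t-1}$ is still self-consistent at time $t$. Hence $\cS_{t-1}\subseteq\cS_t$, as noted in \cite{XWR,Lin}.

XWR allow three boundaries $\varphi(n)=\sqrt{b(n)/n}$, and we take $\varphi$ to be any one of them:
\begin{align*}
b^0(n)&=4\log(\log_2(2n)/\delta),\\
b^{\rm JJ}(n)&=2\log(1/\delta)+6\log\log(1/\delta)+3\log\log(en/2)\qquad(\text{for }\delta\le0.1),\\
b^{\rm IS}(n)&=2.89\log\log(2.041n)+2.065\log(4.983/\delta).
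\end{align*}
Because $\log_2(2n)\le2\log(en)$, $6\log x\le3x$ and $2.065\log4.983\le5\log2$, each satisfies
\begin{equation}\label{eq:growth}
n\varphi(n)^2\le5\log\big(2\log(en)/\delta\big)\qquad(n\ge1).
\end{equation}
The \emph{optimistic} arms are the non-nulls whose index never falls below their mean:
\[
\cO=\{i\in\cH_1:\ \hmu_i(n)+\varphi(n)\ge\mu_i\text{ for all }n\ge1\}.
\]

\begin{fact}[Coverage of the boundaries \cite{JJ,KCG,HRMS}]\label{fact:cover}
For every $i\in\cH_1$, we have $\PP(i\in\cO)\ge1-\delta$.
\end{fact}

This says that the index in \eqref{eq:ucb} is an upper confidence bound. XWR quote it too. We use it only to count the optimistic arms, and it plays no part in bounding the time taken to reject them. Appendix~\ref{app:cover} includes a proof.

\section{Betting on misleading rewards: one wealth process for all arms}
\label{sec:bet}

The algorithm can be delayed by a null arm whose rewards are too high, or by a non-null arm whose rewards are too low. We introduce a gambler who profits from both. The gambler is used only in the analysis, and may therefore know the means.

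\paragraph{The bets.}
Let $\theta_i=\lambda_{\ell_i}$ be the largest grid point in \eqref{eq:mix} that is at most $\Delta_i/2$. Since $\Delta_i/2<e\lambda_0$,
\begin{equation}\label{eq:theta}
\Delta_i/(2e)<\theta_i\le\Delta_i/2.
\end{equation}
Put $\theta=\min_i\theta_i$. When arm $i$ is pulled in round $s$, the gambler stakes the fraction $q_i=\theta^2/(2\theta_i^2)\le1/2$ of current wealth on the payoff $e^{Y_s}$, where
\[
Y_s=\begin{cases}\theta_i(X_s-\mu_i)-\theta_i^2/2,& i\in\cH_0,\\ \theta_i(\mu_i-X_s)-\theta_i^2/2,& i\in\cH_1.\end{cases}
\]
The sub-Gaussian assumption gives $\E[e^{Y_s}\mid\cF_{s-1}]\le1$. Therefore the wealth
\[
M_t=\prod_{s=1}^t\big(1-q_{I_s}+q_{I_s}e^{Y_s}\big)
\]
is a nonnegative supermartingale with $M_0=1$.

\paragraph{Why these fractions?}
For $0\le q\le1/2$ and all real $y$,
\begin{equation}\label{eq:stake}
\log(1-q+qe^y)\ge q\max\{y,-2\},
\end{equation}
by concavity of the logarithm and by $\log(1-q)\ge-2q$. An arm that keeps delaying the algorithm must yield an average $Y_s$ of order $\theta_i^2$. As $q_i\theta_i^2$ does not depend on $i$, every wasted round earns the gambler a comparable amount. The one reward about which the algorithm's choices may reveal nothing is an arm's most recent one, and the floor in \eqref{eq:stake} limits the loss on that reward.

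We first record how much evidence can accumulate when rejected arms are no longer sampled.

\begin{proposition}\label{prop:rank}
Suppose that the algorithm has made $t\ge k$ pulls. There is a permutation $\pi$ of $[k]$, depending on the sample path, such that
\[
e_i(T_i(t)-1)\wedge e_i(T_i(t))<\frac{k}{\delta\pi(i)}\qquad\text{for all }i\in[k].
\]
\end{proposition}

Now define the deterministic quantities $a_i=\log\theta_i^{-2}=2\ell_i+5$, $c_i=\frac52\log(2a_i/\delta)$ and
\[
B=3\sum_{i=1}^k\frac{c_i}{\theta_i^2}+2\min\Big\{\sum_{i=1}^k\frac{\log k}{\theta_i^2},\ \frac{k}{\theta^2}\Big\}.
\]
Note that $c_i\ge\frac52\log(10/\delta)>5$ and $B\ge k$. After $B$ rounds, any further delay makes the gambler rich.

\begin{proposition}\label{prop:wealth}
Let $t\ge k$. On every sample path with $\cO\not\subseteq\cS_t$, we have $\log M_t\ge\theta^2(t-B)/4$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:path}. Since $\E M_t\le1$, Markov's inequality gives
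\begin{equation}\label{eq:tail}
\PP(\cO\not\subseteq\cS_t)\le e^{-\theta^2(t-B)/4}\qquad(t\ge k).
\end{equation}

\section{Sample complexity guarantees from the wealth process}

Taking $t$ to be about $2B$ in \eqref{eq:tail} yields the theorem; the details are in Appendix~\ref{app:thm}.

\begin{theorem}[Theorem 1 of XWR]\label{thm:main}
Let the arms be $1$-sub-Gaussian, sample by \eqref{eq:ucb}, and apply e-BH at level $\delta$ to the processes \eqref{eq:mix}. Then $\FDR(\cS_\tau)\le\delta$ for every stopping time $\tau$. Moreover, $\E|\cO|\ge(1-\delta)|\cH_1|$, and with probability at least $1-\delta$ we have $\cO\subseteq\cS_t$ for all $t\ge T$, where $T=\lceil2B\rceil$ satisfies
\begin{equation}\label{eq:rate}
T\lesssim\Big(\sum_{i=1}^k\big[\Delta_i^{-2}\log\log\Delta_i^{-2}+\Delta_i^{-2}\log(k/\delta)\big]\Big)\ \wedge\ k\Delta^{-2}\log\big(\log(\Delta^{-2})/\delta\big).
\end{equation}
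\end{theorem}

XWR express the power guarantee by saying that, with probability $1-\delta$, the TPR is at least $1-\delta$ from time $T$ on. The TPR is itself an expectation, and their proof gives this phrase the meaning stated in Theorem~\ref{thm:main}. The unconditional reading is also true, with the same $T$.

\begin{proposition}\label{prop:tpr}
In the setting of Theorem~\ref{thm:main}, $\TPR(\cS_t)\ge1-\delta$ for all $t\ge T$.
\end{proposition}

With $2\delta$ in place of $\delta$, this is immediate from the theorem. Removing the factor of two requires checking that the three boundaries have a little coverage to spare, which we do in Appendix~\ref{app:cover}. That check is not needed to recover what XWR prove.

\section{Conclusion}

The sample complexity of UCB sampling with e-BH follows from a pathwise bound on one supermartingale. The proof also gives the exponential tail \eqref{eq:tail}. Lowering the failure probability to $\eta$ therefore costs $O(\Delta^{-2}\log(1/\eta))$ further rounds, where the concentration lemma used by XWR charges order $\sum_i\Delta_i^{-2}\log(1/\eta)$. In particular, the expected time to reject all optimistic arms also obeys \eqref{eq:rate}. We have not tried to optimize the constants.

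\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of results in Section~\ref{sec:bet}}\label{app:path}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $g_i=e_i(T_i(t)-1)\wedge e_i(T_i(t))$, and let $\pi$ rank the $g_i$ from largest to smallest. If the claim fails at rank $r$, the set $A$ of the top $r$ arms has $g_j\ge k/(\delta r)$ for all $j\in A$. Let $s\le t$ be the last round in which an arm of $A$ is pulled. At time $s-1$, each $j\in A$ has been pulled $T_j(t)-1$ or $T_j(t)$ times, so $E_{j,s-1}\ge g_j$. Thus $A$ is self-consistent at time $s-1$, and $I_s\in A\subseteq\cS_{s-1}$. This contradicts \eqref{eq:ucb}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wealth}]
Since $\cS_t\ne[k]$, the algorithm has made $t$ pulls. Take $\pi$ from Proposition~\ref{prop:rank}, and let $Z_i(n)$ be the sum of $Y_s$ over the first $n$ pulls of arm $i$. We claim that for each $i$ there is an $n_i\in\{T_i(t)-1,T_i(t)\}$ with
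\begin{equation}\label{eq:arm}
Z_i(n_i)\ge n_i\theta_i^2/2-c_i-\log(k/\pi(i)).
\end{equation}
This is trivial when $n_i=0$, so the calculations below assume $n=n_i\ge1$.

\emph{Non-null arms.} Choose $n$ with $e_i(n)<k/(\delta\pi(i))$. Keeping only the term $\ell_i$ of \eqref{eq:mix}, the rewards cancel in the following sum:
\[
Z_i(n)+\log\frac{e_i(n)}{w_{\ell_i}}
\ \ge\ n\theta_i(\mu_i-\hmu_i(n))+n\theta_i(\hmu_i(n)-\mu_0)-n\theta_i^2
\ \ge\ n\theta_i^2,
\]
because $\mu_i-\mu_0\ge2\theta_i$. As $1/w_{\ell_i}\le(\ell_i+2)^2\le a_i^2$, we have $\log(e_i(n)/w_{\ell_i})\le c_i+\log(k/\pi(i))$, and \eqref{eq:arm} follows.

\emph{Null arms.} Choose $n=T_i(t)-1$. The rejection sets are nested, so an arm of $\cO\setminus\cS_t$ was available when $i$ was last pulled. Hence $\hmu_i(n)+\varphi(n)\ge\mu_*\ge\mu_i+2\theta_i$, and
\[
Z_i(n)\ \ge\ \tfrac32n\theta_i^2-n\theta_i\varphi(n)\ \ge\ n\theta_i^2-n\varphi(n)^2/2 .
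\]
Put $x=n\theta_i^2$. Since $a_i\ge5$, we have $\log(en)=a_i+1+\log x\le a_i+x\le a_ie^{x/5}$. So \eqref{eq:growth} gives $n\varphi(n)^2/2\le c_i+x/2$, and \eqref{eq:arm} follows again.

Now apply \eqref{eq:stake} to every factor of $M_t$, using $y$ for the first $n_i$ pulls of arm $i$ and $-2$ for the remaining pull, if there is one. By \eqref{eq:arm} and $\sum_in_i\ge t-k$,
\[
\log M_t\ \ge\ \sum_{i=1}^kq_i\big(Z_i(n_i)-2\big)
\ \ge\ \frac{\theta^2}{4}\Big(t-k-\sum_{i=1}^k\frac{2c_i+4}{\theta_i^2}-2\sum_{i=1}^k\frac{\log(k/\pi(i))}{\theta_i^2}\Big).
\]
Here $k+4\sum_i\theta_i^{-2}\le\sum_ic_i\theta_i^{-2}$, because $c_i>5$ and $\theta_i<1$. The last sum is at most $\sum_i\theta_i^{-2}\log k$, and also at most $\theta^{-2}\log(k^k/k!)\le k\theta^{-2}$. So the expression in parentheses is at least $t-B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

For a null arm $i$, each pull multiplies term $\ell$ of \eqref{eq:mix} by $\exp(\lambda_\ell(X_t-\mu_0)-\lambda_\ell^2/2)$, whose conditional mean is at most one. So $(E_{i,t})$ is a nonnegative supermartingale for $(\cF_t)$, starting below one. By self-consistency and Fact~\ref{fact:stop},
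\[
\FDR(\cS_\tau)=\sum_{i\in\cH_0}\E\left[\frac{\mathbf 1\{i\in\cS_\tau\}}{|\cS_\tau|\vee1}\right]
\le\frac{\delta}{k}\sum_{i\in\cH_0}\E E_{i,\tau}\le\delta .
\]

The bound on $\E|\cO|$ is Fact~\ref{fact:cover} summed over $\cH_1$. An arm with $\theta_i=\theta$ shows that $\theta^2B/4\ge\frac34c_i\ge\frac{15}{8}\log(10/\delta)\ge\log(40/\delta)$. Thus \eqref{eq:tail} gives
\begin{equation}\label{eq:atT}
\PP(\cO\not\subseteq\cS_T)\le e^{-\theta^2(T-B)/4}\le\delta/40,
\end{equation}
and nestedness extends $\cO\subseteq\cS_T$ to all $t\ge T$.

Finally, let $L_i=\log(\log(\Delta_i^{-2})/\delta)\ge\log2$. By \eqref{eq:theta}, $\theta_i^{-2}\lesssim\Delta_i^{-2}$ and $c_i\lesssim L_i$, so
\[
T\lesssim\sum_{i=1}^k\Delta_i^{-2}L_i+\min\Big\{\sum_{i=1}^k\Delta_i^{-2}\log k,\ k\Delta^{-2}\Big\}.
\]
The first entry of the minimum gives the first bound in \eqref{eq:rate}. The second entry, together with $\Delta_i\ge\Delta$, gives the second. \qed

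\section{Coverage of the boundaries and the unconditional TPR}\label{app:cover}

Fix $i\in\cH_1$. We prove that
\begin{equation}\label{eq:goal}
\PP(i\in\cO\text{ and }\cO\subseteq\cS_T)\ge1-\delta ,
\end{equation}
which implies both Fact~\ref{fact:cover} and Proposition~\ref{prop:tpr}. We may use Proposition~\ref{prop:wealth} and \eqref{eq:atT}, since neither relies on Fact~\ref{fact:cover}.

Let $W_n=n(\mu_i-\hmu_i(n))$, and say that there is a \emph{crossing} at $n$ if $W_n>\sqrt{nb(n)}$. Then $i\in\cO$ exactly when there is no crossing. Each of the three functions $b$ is positive and increasing on $[1,\infty)$. We use the usual peeling estimate, as in \cite{KCG,HRMS}.

\begin{lemma}\label{lem:peel}
For $u\ge1$ and $h\ge0$, the probability of a crossing in $[u,e^hu]$ is at most $\exp(-\gamma_hb(u)/2)$, where $\gamma_h=1/\cosh^2(h/4)$.
\end{lemma}

\begin{proof}
Let $v=e^hu$ and $\beta=\sqrt{b(u)}/(\sqrt u+\sqrt v)$. For $n\in[u,v]$, expanding $(\sqrt n-\sqrt u)(\sqrt v-\sqrt n)\ge0$ gives $\sqrt{nb(n)}\ge\beta(n+\sqrt{uv})$. At a crossing, the supermartingale $\exp(2\beta W_n-2\beta^2n)$ therefore exceeds $\exp(2\beta^2\sqrt{uv})=\exp(\gamma_hb(u)/2)$. Apply Ville's inequality.
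\end{proof}

Note that $\gamma_h\ge1-h^2/16$ and $\gamma_{\log2}>0.97$. In the first three cases below we show that $\PP(i\notin\cO)\le0.95\delta$, so that \eqref{eq:goal} follows from \eqref{eq:atT}.

\paragraph{The boundary $b^{\rm IS}$.}
The blocks $[u_j,2u_j]$ with $u_j=2^j-1$, $j\ge1$, cover the positive integers. By Lemma~\ref{lem:peel}, the first contributes at most $1.61\delta/4.983$. For $j\ge2$ we have $2.041u_j\ge2^{j+0.6}$, so block $j$ contributes at most $((j+0.6)\log2)^{-1.4}\delta/4.983$. By convexity of $y^{-1.4}$, the total is at most
\[
\frac{\delta}{4.983}\Big(1.61+(\log2)^{-1.4}\int_{2.1}^\infty y^{-1.4}\,dy\Big)\le\frac{1.61+3.11}{4.983}\,\delta\le0.95\delta .
\]

\paragraph{The boundary $b^{\rm JJ}$.}
Let $x=\log(1/\delta)\ge\log10$. Lemma~\ref{lem:peel} with $h=0$ bounds the probability of a crossing at $n=1$ by $\delta x^{-3}(\log(e/2))^{-3/2}\le0.49\delta$. For $n\ge2$, use the blocks $[2e^{jh},2e^{(j+1)h}]$, $j\ge0$, with $h=x^{-1/2}$. Since $\gamma_h\ge1-1/(16x)>0.97$, they contribute at most
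\[
e^{1/16}\delta x^{-2.9}\sum_{j\ge0}(1+jh)^{-1.45}\le e^{1/16}\delta x^{-2.9}\big(1+\sqrt x/0.45\big)\le0.42\delta .
\]
The total is at most $0.91\delta$.

\paragraph{The boundary $b^0$ with $\delta\le1/2$.}
The block $[2^j,2^{j+1}]$, $j\ge0$, contributes at most $(\delta/(j+1))^{1.94}$. Since $\sum_{m\ge1}m^{-1.94}<1.71$, the total is at most $1.71\delta^{1.94}\le0.9\delta$.

\paragraph{The boundary $b^0$ with $\delta>1/2$.}
We condition on the event $A=\{W_1\le\varphi(1)\}$, which belongs to $\cF_k$. The variable $W_1$ has mean zero and variance at most one, and $\varphi(1)^2\ge4(1-\delta)$. Cantelli's inequality, $\PP(W_1>y)\le1/(1+y^2)$ for $y>0$, therefore gives $\PP(A)\ge4(1-\delta)/(5-4\delta)$.

Conditioning on $A$ cannot increase the mean of a nondecreasing function of $W_1$. One such function is the conditional probability of a crossing at some $n\ge2$. Its mean is at most $0.71\delta^{1.94}$, by the blocks $j\ge1$ of the previous case. Another is the factor that arm $i$ contributes to $M_k$. The $k$ factors of $M_k$ are independent with means at most one, so $\E[M_T\mid A]\le\E[M_k\mid A]\le1$. By Proposition~\ref{prop:wealth}, \eqref{eq:atT} thus holds conditionally on $A$ as well. It follows that
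\[
\PP(i\in\cO\text{ and }\cO\subseteq\cS_T)\ge\frac{4(1-\delta)}{5-4\delta}\Big(1-0.71\delta^{1.94}-\frac{\delta}{40}\Big).
\]
The right side is at least $1-\delta$ provided that $3.9\delta-2.84\delta^{1.94}\ge1$. This function of $\delta$ is concave and exceeds one at $\delta=1/2$ and at $\delta=1$, which completes the proof of \eqref{eq:goal}. \qed

\end{document}
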